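# Removing Competition from Rate-Independent Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chemical reaction network (CRN) is non-competitive if a species consumed by one reaction is never a reactant of another. This syntactic condition makes equilibria robust to reaction rates. It is known not to shrink the class of computable functions, but the known conversion can enlarge a network exponentially. We prove that every rate-independent CRN can be compiled, in polynomial time, into a non-competitive bimolecular CRN with exactly the same output on all real inputs. The compiled network has feedback loops, and forbidding them has exponential cost. We then determine the power of polynomial-size networks. Rate-independent CRNs compute exactly the piecewise linear functions with short rational coefficients that lie in P/poly. Stoichiometrically defined (stably computing) CRNs compute exactly those in NP/poly ∩ coNP/poly, and in particular can factor integers. Finally, we show that exact computation can require exponentially much material. In contrast, Lipschitz functions can be approximated without competition, at quasi-polynomial size, using an amount of material independent of the size and depth of the original network.

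**Significance.** Molecular programmers can avoid tuning reaction rates by following one design rule: no two reactions may compete for a reactant. Such a rule is useful only if it does not exclude the good designs. We show that it excludes none, up to a polynomial factor in the size of the network, and that the programs it permits are as powerful as Boolean circuits.

---

Chemical controllers must work where reaction rates are hard to set and tend to drift. Stoichiometry is more dependable, since it is fixed by the design of the molecules [3]. This has motivated a theory of *rate-independent* computation, in which the final output concentration is determined by which reactions exist and not by their speeds. The functions computable in this way are piecewise linear with rational coefficients, and can jump only where an input becomes zero [2].

Vasic, Chalk, Luchsinger, Khurshid and Soloveichik [1] turned this theory into a programming method. They showed that *non-competitive* CRNs can be analyzed like sequential programs, that they implement ReLU neural networks, and that they compute every continuous piecewise rational linear function. The last result uses an expression that lists all linear pieces of the function, and a small CRN can have exponentially many. It therefore remained possible that competition permits far more compact designs. The same paper asks whether arbitrary CRNs can be simulated efficiently by binary-weight ReLU networks, and answers this for a subclass that is already non-competitive and feed-forward.

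In the first part of the paper we show that competition can always be removed at polynomial cost. The original CRN may have reversible, catalytic, autocatalytic and high-order reactions. We do not imitate these reactions one by one. We compute the output of the CRN on integer inputs by a sequence of linear programs, and then convert that digital algorithm into a non-competitive CRN that is exact on real inputs. The conversion builds on recent constructions of exact ReLU networks [4–6], together with a non-competitive loop that divides by an input-dependent integer.

In the second part we characterize the functions that have polynomial-size CRNs. Rate independence has two standard formalizations: the correct answer always remains reachable, or the system actually converges to it. They define the same functions [2]. We show that they agree at polynomial size if and only if NP/poly ∩ coNP/poly = P/poly.

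In the last part we consider the amount of material a computation uses. We prove an exponential lower bound for exact computation, and avoid it for approximate computation by writing an interactive proof into the stoichiometry.

## 1. Chemical Reaction Networks

We use the continuous model of [1, 2]. A CRN has finitely many species and reactions, and each reaction has at least one reactant. Its *size* is the length of its description, with coefficients in binary. A *state* $z$ gives each species a nonnegative real concentration. The entry $M_{S,r}$ of the stoichiometry matrix is the net amount of species $S$ made by reaction $r$.

A reaction is *applicable* when all its reactants are present, and a state is *static* when no reaction is applicable. A *segment* leads from $z$ to a state $z+Mu$, where $u\ge0$ is supported on reactions applicable at $z$. A *path* is a finite sequence of segments, and its *flux* is the sum of their vectors $u$. The end of a path is *reachable* from its start.

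A *schedule* assigns nonnegative time-varying rates to the reactions, so that the flux accumulated by any finite time is the flux of a path. It is *fair* if every reaction whose reactants eventually stay bounded away from zero receives infinite flux. Mass-action kinetics with any rate constants is an example [2].

An input $x\in\mathbb R^n_{\ge0}$ is identified with the state that has $x_i$ of species $X_i$ and nothing else. The output $\mathrm{out}(z)$ is either $z(Y)$ or, in *dual-rail* form, $z(Y^+)-z(Y^-)$. Output species are distinct from input species. Dual-rail inputs are covered by treating the rails as separate inputs.

**Definition 1** ([1]). A CRN is *non-competitive* if $M_{S,r}<0$ implies that $r$ is the only reaction with $S$ as a reactant.

**Definition 2** ([1, 2]). A state is *output-stable* if all states reachable from it have the same output. A CRN computes $f$ *stoichiometrically* (or stably) if, from every state reachable from an input $x$, it can reach an output-stable state with output $f(x)$.

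In such a CRN, every output-stable state reachable from $x$ has output $f(x)$.

## 2. Programming Without Competition

### A. Rate-independent computation

Definition 2 does not promise convergence. The CRN $X\to Y$, $X+Y\to2X$ computes $y=x$ stoichiometrically, yet suitable rate constants hold it at a wrong equilibrium. We exclude this with a weak requirement: wherever the CRN can keep running steadily, its output must be correct.

**Definition 3.** A state $z$ is *sustainable* if there is a vector $u\ge0$, supported on exactly the reactions applicable at $z$, such that $Mu\ge0$ and $Mu$ vanishes on the species absent from $z$. A CRN computes $f$ *rate-independently* if every sustainable state reachable from an input $x$ has output $f(x)$.

Static states are sustainable, as are mass-action equilibria. For example, the competitive CRN $X+X\rightleftharpoons X_2$, $X+X_2\to Y$ computes $x/3$ rate-independently. In SI Appendix A we show that the definition covers the usual guarantees.

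**Proposition 1.** *A CRN that computes $f$ rate-independently computes it stoichiometrically. Each of the following implies that a CRN computes $f$ rate-independently.*

*(a) On each input $x$, the output converges to $f(x)$ under every fair schedule.*

*(b) The states reachable from each input $x$ form a bounded set, and from each of them the output converges to $f(x)$ under mass action with any rate constants.*

*(c) The CRN computes $f$ stoichiometrically, and either it is non-competitive or it has a single output species that is never a reactant.*

In particular, Definitions 2 and 3 coincide for non-competitive CRNs. Our main result is the following.

**Theorem 1.** *There is a polynomial-time algorithm that, given a CRN computing $f$ rate-independently, returns a non-competitive CRN computing $f$. Each of its reactions has at most two reactants and two products. On every input $x\in\mathbb R^n_{\ge0}$ and under every fair schedule, it converges to a static state with output $f(x)$.*

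The compiled CRN has a dual-rail output that is never consumed, so it is composable [13]. If $f\ge0$, adding the reaction $Y^+ +Y^-\to\varnothing$ leaves the answer in the single species $Y^+$.

### B. Non-competitive modules

The compiler uses the following gates. Each gate has its own species $A,B,W$, and a tree of reactions $W\to W'+W''$ delivers one copy of its result to each use.

| Gate | Reaction |
|---|---|
| input $x_i$ | $X_i\to W$ |
| $a+b$ | $A\to W$, with both arguments delivered as $A$ |
| $a/2$ | $A+A\to W$ |
| $\min(a,b)$ | $A+B\to W$ |
| switch: $a$ if $b>0$, and $0$ otherwise | $A+B\to B+W$ |

One further gate is made by closing a loop. Let $D_k(a;b_1,\dots,b_k)$ be the solution $y$ of

$$y=a+\sum_{i=1}^k2^{-i}\min(y,b_i).\tag{1}$$

The right side is a contraction in $y$, so the solution exists, is unique, and is nondecreasing in all arguments. We build the right side from $O(k)$ minima, halvings and sums by Horner's rule, and feed the result back as $y$.

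This loop divides. Let $0\le z\le t$, let $1\le q\le2^k$ be an integer, and write $1-q2^{-k}=\sum_i2^{-i}\beta_i$ with bits $\beta_i$. Substitution in (1) shows that

$$D_k(2^{-k}z;\ \beta_1t,\dots,\beta_kt)=z/q.\tag{2}$$

Vasic et al. use a loop to multiply by a fixed rational. Here the divisor is chosen by the inputs.

### C. The compiler

Theorem 1 is proved in SI Appendices A–D, in three steps. First, a sustainable state can be found in polynomial time, so $f$ can be evaluated on integer inputs. Second, a real input can be split exactly as $x=\sum_j\lambda_jv_j$, with integer vectors $v_j$ and rapidly decreasing real weights $\lambda_j$. Then $f(x)=\sum_j\lambda_jc_j$, where each $c_j$ is obtained from values of $f$ at integer points. Third, finding the $v_j$ requires threshold tests, which the gates can only approximate. We run copies with increasingly sharp thresholds, prove that most copies are exact, and take the median.

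### D. Feedback is necessary

Call a CRN *feed-forward* if every reaction decreases some species and the reactions can be ordered so that no product is a reactant of an earlier reaction. Unlike non-competition, this restriction is expensive.

**Proposition 2.** *On nonnegative inputs, $D_k$ has a non-competitive CRN with $O(k)$ reactions. Every feed-forward CRN computing it stoichiometrically, and every rational-weight ReLU network computing it, has size $\Omega(2^k)$ in bits.*

*Proof.* The upper bound is the loop above (Lemma 4). In a feed-forward CRN, applying each reaction maximally, in order, reaches a static state. On integer inputs its concentrations lie in $\mathbb Z[1/P]$, where $P$ is the product of the nonzero $|M_{S,r}|$. The same holds for the output of a ReLU network, with $P$ the product of the denominators of its weights and biases. By (2) with $z=t=2^k$, the value $2^k/q$ occurs at an integer input for every $q\le2^k$. So every odd prime below $2^k$ divides $P$, and Chebyshev's estimate gives $\log P=\Omega(2^k)$. ∎

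ReLU networks therefore cannot simulate all rate-independent CRNs efficiently. For continuous $f$, the proof of Theorem 1 shows that the loop (1) is the only thing they lack.

## 3. The Power of Small CRNs

A rational vector has *height* at most $H$ if it equals $p/q$ with $p\in\mathbb Z^n$, $\|p\|_\infty\le H$ and an integer $1\le q\le H$. Let $O_I$ be the set of nonnegative vectors whose support is exactly $I$.

**Definition 4.** A function $f:\mathbb R^n_{\ge0}\to\mathbb R$ is *$L$-piecewise linear* if it is continuous on each $O_I$ and, for each $x$, $f(x)=g\cdot x$ for some $g$ of height at most $2^L$. A family $(f_k)$ is *short* if $f_k$ has $\mathrm{poly}(k)$ variables and is $\mathrm{poly}(k)$-piecewise linear.

We say that a family lies in a complexity class if the following problem does: given $1^k$, a nonnegative integer vector $w$ in binary and an index $i$, decide whether bit $i$ of the reduced fraction $f_k(w)$ is 1. Recall that P/poly is the class of problems with polynomial-size Boolean circuits, and NP/poly is its nondeterministic version.

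**Theorem 2.** *For any family of functions:*

*(a) It has polynomial-size rate-independent CRNs if and only if it has polynomial-size non-competitive CRNs, if and only if it is short and lies in* P/poly.

*(b) It is computed stoichiometrically by polynomial-size CRNs if and only if it is short and lies in* NP/poly ∩ coNP/poly.

The proof is in SI Appendix E. The extra power in (b) comes from guessing. Competing reactions move freely among candidate answers and certificates, and they can come to rest only when a certificate is valid. Definition 2 asks only that such a state remain reachable.

**Corollary 1.** *Every polynomial-size family of stoichiometrically computing CRNs has polynomial-size non-competitive equivalents if and only if* NP/poly ∩ coNP/poly = P/poly.

*Proof.* If the classes agree, apply Theorem 2. Conversely, let $\mathcal A$ be a language in NP/poly ∩ coNP/poly. Let $f_k(x,x')$ be $\min_{i\le k}|x_i-x_i'|$ if the string of comparisons $[x_i>x_i']$ is in $\mathcal A$, and zero otherwise. This family is continuous and short, and lies in the same class. Polynomial-size non-competitive CRNs for it would place it in P/poly. For a bit string $\beta$, the value $f_k(\beta,\mathbf 1-\beta)$ decides whether $\beta\in\mathcal A$. ∎

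The bits of a prime factorization form such a language. So polynomial-size CRNs factor integers in the sense of Definition 2, and Theorem 1 cannot extend to that definition unless factoring has polynomial-size circuits.

## 4. The Cost in Material

The *turnover* of a path with flux $u$ is $\sum_r|r|\,u_r$, where $|r|$ counts the reactant and product molecules of reaction $r$. It bounds the growth of every concentration and is a natural measure of the fuel an implementation uses. In this section inputs lie in the unit cube, and one additional species starts at concentration 1 to supply constants.

The CRNs of Theorem 1 can have exponential turnover. So can the dual-rail translation of a deep ReLU network, because both rails grow even when their difference is small. No exact method avoids this.

**Theorem 3.** *For $d\ge2$, let $g_d(x)$ be the distance from $x\in[0,1]$ to the nearest multiple of $2^{1-d}$. This function is 1-Lipschitz and has a ReLU network with $O(d)$ nodes. Every CRN that rate-independently computes a function within $2^{-d-2}$ of $g_d$ has, on some input, a path with turnover at least $2^d/200$.*

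At a fixed accuracy, however, turnover need not grow with the size of the network at all.

**Theorem 4.** *Let $f:[0,1]^n\to[0,1]$ be $K$-Lipschitz in the maximum norm, with $K\ge1$. Suppose it is computed by a rate-independent CRN or a rational-weight ReLU network of size $s$. For every $0<\varepsilon<1$ there is a feed-forward, non-competitive, bimolecular CRN of size $2^{O(\log^2(sK/\varepsilon))}$ that computes $f$ within $\varepsilon$ on the whole cube, and whose paths all have turnover $O(n^2K^2/\varepsilon^3)$.*

Both proofs are in SI Appendix F. For Theorem 4, note that minima and averages preserve a background level shared by their arguments. A circuit of these gates evaluates a game, in which a minimum is a move by a prover and an average is a coin toss by a verifier. We use a game in which a false claim about a Boolean circuit is likely to remain false to the end. The background is then paid for once, at the inputs, and the signal survives at any depth.

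## 5. Related Work

Chen, Doty, Reeves and Soloveichik [2] characterized the stably and fairly computable functions without size bounds. Theorem 2 is a quantitative counterpart of their result. Sufficient conditions for rate independence appear in [1, 11], and Faul et al. [12] relate discrete non-competitive CRNs to abelian networks. Reachability in the continuous model is decidable in polynomial time [9], whereas deadlock-freeness of continuous Petri nets is coNP-complete [10]. The two parts of Theorem 2 reflect a similar contrast.

The closest methods come from the study of exact ReLU networks. Kolman, Koreček and Tiwary [4], Barez [5], and Black et al. [6] convert polynomial-time optimization over integral polytopes into exact polynomial-size networks. The result of [6] covers continuous homogeneous piecewise linear functions with short integer coefficients. For rational polytopes, [4] adds a linear programming gate to perform divisions. SI Appendix D uses their ideas of storing bits at a real scale, resolving an input into short integer directions, and taking a majority of perturbed runs, along with the decomposition of Frank and Tardos [7]. We give full proofs because the functions of CRNs can be non-integral, non-convex and discontinuous all at once, and because division must be performed without competition.

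Theorem 3 uses the sawtooth function of Telgarsky [15] and a representation by a difference of two linear programs, as in [14]. The game in Theorem 4 adapts the result of Fortnow and Lund [16] that polynomial time has public-coin interactive proofs with an $O(\log^2 n)$-space verifier. Merging claims along a curve is a standard step in such protocols [17, 18].

## 6. Conclusion

Non-competition is a normal form for rate-independent chemistry. Every rate-independent CRN can be put in this form at polynomial cost, and small networks in this form compute precisely the short piecewise linear functions that have small Boolean circuits. Size bounds proved only for stable computation should be read with care, since that definition also admits networks that guess their answers.

The polynomials in our compiler are large, and we prove no bound on convergence time. We also do not know whether the size in Theorem 4 can be made polynomial. The trade-offs among size, material and time remain open.

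## References

1. M. Vasic, C. Chalk, A. Luchsinger, S. Khurshid, D. Soloveichik. Programming and training rate-independent chemical reaction networks. arXiv:2109.11422 (2021).
2. H.-L. Chen, D. Doty, W. Reeves, D. Soloveichik. Rate-independent computation in continuous chemical reaction networks. *J. ACM* 70 (2023).
3. D. Soloveichik, G. Seelig, E. Winfree. DNA as a universal substrate for chemical kinetics. *PNAS* 107 (2010).
4. P. Kolman, M. Koreček, H. R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167 (2026).
5. Barez. Exact polynomial-size ReLU networks for maximum-weight matching. Preprint (2026), as described in [4].
6. A. E. Black, C. Hertrich, S. Kober, G. Loho, M. Stargalla. Two linear programs suffice for polynomial-time optimization. Preprint (2026), as described in [4].
7. A. Frank, É. Tardos. An application of simultaneous diophantine approximation in combinatorial optimization. *Combinatorica* 7 (1987).
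8. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261 (1982).
9. A. Case, J. H. Lutz, D. M. Stull. Reachability problems for continuous chemical reaction networks. *Nat. Comput.* 17 (2018).
10. E. Fraca, S. Haddad. Complexity analysis of continuous Petri nets. *Fundam. Inform.* 137 (2015).
11. É. Degrand, F. Fages, S. Soliman. Graphical conditions for rate independence in chemical reaction networks. arXiv:2007.15642 (2020).
12. L. Faul, X. Richard, M. Bétrisey, C. Mazza. On the abelian structure of noncompetitive chemical reaction networks. arXiv:2512.17491 (2025).
13. C. Chalk, N. Kornerup, W. Reeves, D. Soloveichik. Composable rate-independent computation in continuous chemical reaction networks. arXiv:1907.00053 (2019).
14. C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006 (2024).
15. M. Telgarsky. Benefits of depth in neural networks. *COLT* (2016).
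16. L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. *Theor. Comput. Sci.* 113 (1993).
17. C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39 (1992).
18. S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM* 62 (2015).

## Supplementary Information Appendix

### A. Sustainable states and the proof of Proposition 1

We start with a standard description of paths [2, 9]. A set of reactions is *startable* from $z$ if it can be ordered so that each reactant of each reaction is present in $z$ or is a product of an earlier reaction.

**Lemma 1.** *A vector $u\ge0$ is the flux of a path from $z$ if and only if $z+Mu\ge0$ and the support of $u$ is startable from $z$.*

*Proof.* Given a path, order its reactions by first use. Conversely, apply the reactions in order, each with a positive flux that is less than $u_r$ and exhausts no species. All of them are then applicable, and one more segment supplies the remaining flux. ∎

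Let $R(z)$ be the largest set startable from $z$. It is computable in polynomial time and can only shrink along a path. A state is output-stable exactly when no reaction of $R(z)$ changes the output. So output stability depends only on the support of $z$, and passes to smaller supports. At a sustainable state, all products of applicable reactions are present, so $R(z)$ is just the set of applicable reactions.

To *saturate* $z$, apply each reaction of $R(z)$ in order, with flux equal to half the least ratio of a reactant's concentration to its coefficient. Afterwards all reactants and products of $R(z)$ are present.

The next lemma is what separates rate-independent from stoichiometric computation.

**Lemma 2.** *In any CRN, a sustainable state is reachable from every state. If the starting state is rational, such a state can be computed in polynomial time.*

*Proof.* Saturate the current state, call the result $z$, and let $R=R(z)$. Consider the cone

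$$\mathcal C=\{u\ge0:\ \operatorname{supp}u\subseteq R,\ Mu\ge0\}.$$

Let $T$ be the union of the supports of its vectors, found with one linear program per reaction. If $T=R$, a sum of vectors from $\mathcal C$ shows that $z$ is sustainable.

Otherwise, maximize $\sum_{r\in R\setminus T}u_r$ subject to $u\ge0$, $\operatorname{supp}u\subseteq R$ and $z+Mu\ge0$. The recession cone is $\mathcal C$, on which the objective vanishes, so there is an optimal vertex $u$. The state $z'=z+Mu$ is reachable in one segment. If $R(z')$ contained a reaction outside $T$, a path from $z'$ using it would improve $u$. Hence $R(z')\subseteq T\subsetneq R$. Repeat from $z'$. The number of repetitions is at most the number of reactions.

Let $s$ be the size of the CRN. Each step of a saturation multiplies the common denominator and the norm of the state by at most $2^{\mathrm{poly}(s)}$. By Cramer's rule, so does each move to a vertex. All numbers therefore keep polynomial length. ∎

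*Proof of Proposition 1.* Suppose the CRN computes $f$ rate-independently, and let $z$ be sustainable and reachable from $x$. A small flux of any applicable reaction preserves the support, and hence sustainability. So it leaves the output at $f(x)$, and $z$ is output-stable. Lemma 2 now gives Definition 2.

For the remaining claims, let $z$ be sustainable with vector $u$ and reachable from $x$. All states $z+\tau Mu$ with $\tau\ge0$ are reachable and have the same support.

(a) Follow a path to $z$ and then run at the constant rates $u$. This schedule is fair, here and in the sense of [2]. Its output is eventually affine in time and converges to $f(x)$, so $\mathrm{out}(z)=f(x)$.

(b) Boundedness forces $Mu=0$. Choose rate constants for which the mass-action rates at $z$ are $u$. Then $z$ is an equilibrium, so $\mathrm{out}(z)=f(x)$.

(c) It suffices to show that $z$ is output-stable. If the single output $Y$ is never a reactant, it never exceeds $f(x)$. Hence $(Mu)_Y=0$, and no reaction of $R(z)$ produces $Y$.

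Now suppose that the CRN is non-competitive, and let $v$ be the flux of a path from $z$ to an output-stable state $o$. We claim that $R(o)=R(z)$. If not, choose $r\in R(z)\setminus R(o)$ minimizing $\tau=v_r/u_r$. Some reactant $S$ of $r$ is absent from $o$ and is not a product of $R(o)$, so it takes no part in $R(o)$. Since $S$ is present in $z$, some reaction decreases it, and by non-competition only $r$ does. Therefore

$$0=o(S)=z(S)+\sum_{r'\in R(z)\setminus R(o)}M_{S,r'}v_{r'}\ \ge\ z(S)+\tau(Mu)_S>0,$$

a contradiction. ∎

### B. The computed function

The following lemma adds a bound on the coefficients to the characterization in [2].

**Lemma 3.** *If a CRN of size $s$ computes $f$ stoichiometrically, then $f$ is $\mathrm{poly}(s)$-piecewise linear.*

*Proof.* Fix $x$ and the flux $u$ of a path to an output-stable state $o$. Let $V$ be the linear space of pairs $(x',u')$ such that $x'$, $u'$ and $x'+Mu'$ vanish wherever $x$, $u$ and $o$ do, respectively. Near $(x,u)$ in $V$, these three vectors stay nonnegative with unchanged supports. By Lemma 1, $\mathrm{out}(x'+Mu')=f(x')$ there.

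This linear form therefore vanishes on $V\cap\{x'=0\}$, and so equals $g\cdot x'$ on $V$ for some $g$. Equivalently, $\mathrm{out}(x'+Mu')-g\cdot x'$ is a linear combination of the equations defining $V$. This is a solvable linear system of size $\mathrm{poly}(s)$ in $g$ and the multipliers. Cramer's rule gives a solution of height $2^{\mathrm{poly}(s)}$.

For continuity, let $x_k\to x$ within $O_I$. The values $f(x_k)$ are bounded, so it suffices to show that any subsequential limit $y$ is $f(x)$. Saturate $x$ to get $z$. For large $k$, Lemma 1 shows that $z_k=z+x_k-x$ is reachable from $x_k$. From each $z_k$ reach an output-stable state, and pass to a subsequence on which these states have a common support $\Omega$.

Consider all pairs $(z',\mathrm{out}(z'+Mv))$ such that $v\ge0$ is supported in $R(x)$ and $z'+Mv\ge0$ is supported in $\Omega$. They form a linear image of a polyhedron, which is closed. It contains each $(z_k,f(x_k))$, and hence $(z,y)$. So one segment leads from $z$ to an output-stable state with output $y$, and $y=f(x)$. ∎

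### C. From circuits to non-competitive CRNs

A *monotone circuit* is an acyclic circuit with nonnegative inputs, a zero wire, and sum, halving, minimum, switch and $D_k$ gates. Its size is the number of gates plus their total fan-in.

**Lemma 4.** *Let $y^+,y^-$ be wires of a monotone circuit. The reactions of Section 2B, with these wires delivered as $Y^+,Y^-$, form a non-competitive CRN that computes $y^+-y^-$ rate-independently. Every fair schedule converges to a static state with this output.*

*Proof.* Each species is a reactant in at most one reaction, so the CRN is non-competitive. Regard the splitting reactions as identity gates, and let $u$ be the flux of a path. Concentrations are nonnegative, and a switch cannot run unless its catalyst has been produced. So the flux of each reaction is at most its gate applied to the fluxes of its arguments. At a static state each reaction lacks a reactant, and all these inequalities are equalities.

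Around a loop, the inequalities combine to

$$u_y\le u_a+\sum_i2^{-i}\min(u_y,u_{b_i}).$$

The function $y\mapsto y-\sum_i2^{-i}\min(y,u_{b_i})$ is strictly increasing. Hence $u_y\le D_k(u_a;u_{b_1},\dots,u_{b_k})$, with equality at static states. All gates are nondecreasing. By induction along the circuit, each flux is at most the value of its wire, with equality at static states.

Since fluxes are bounded, reachable sustainable states are static and have the correct output. Along any schedule the fluxes converge, and their limits obey the same inequalities. Under a fair schedule the limit state is static, because a reaction applicable there would receive infinite flux. ∎

A *signed circuit* has real wires and gates for sum, difference, halving, minimum, maximum and $D_k$.

**Lemma 5.** *A signed circuit can be converted in polynomial time to a monotone circuit that represents each wire $a$ as $a^+-a^-$.*

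*Proof.* Sums and halvings act on each rail, and negation exchanges the rails. As in [1, 2],

$$\min(a,b)=\min(a^++b^-,\ b^++a^-)-(a^-+b^-),$$

and maxima follow by negation. For the loop, (1) gives

$$D_k(a;b_1,\dots,b_k)=D_k(a+2^{-k}c;\ b_1+c,\dots,b_k+c)-c$$

for every $c$. Take $c=2^ka^-+\sum_ib_i^-$. Then $c$ and all arguments on the right are nonnegative dyadic combinations of the rails. ∎

### D. Proof of Theorem 1

Following [4], a bit $\beta$ is stored *at scale* $t\ge0$ as the value $\beta t$. Minimum, maximum and subtraction from $t$ then simulate any Boolean circuit. Taking the minimum with $t'\in[0,t]$ moves a bit to scale $t'$.

A signed circuit can also multiply a wire $z$ with $|z|\le t$ by a fraction $p/q$ stored at scale $t$. For $z,p\ge0$, obtain $z/q$ from (2) and form $\sum_i2^i\min(z/q,\,p_it)$, where the $p_i$ are the bits of $p$. For general signs, split $z$ and $p$ into positive and negative parts.

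We temporarily allow two more gates.

- A *call* takes the bits of a nonnegative integer vector $w$ at some scale and returns the bits of $f(w)$ at that scale.
- A *$\kappa$-test* takes wires $\ell$ and $t\ge0$. It may return $t$ if $\ell\ge0$, and it may return $0$ if $\ell\le\kappa t$.

A *run* is an evaluation of the circuit with any permitted answers to its tests. Let $\sigma_i$ equal $\|x\|_1$ if $x_i>0$ and zero otherwise, so that $\sigma$ stores the support of $x$ at scale $\|x\|_1$.

**Lemma 6.** *Given $n$ and $L$, one can build in time $\mathrm{poly}(n,L)$ a signed circuit with calls and $\kappa$-tests, where $\kappa=2^{-\mathrm{poly}(n,L)}$, with the following property. For every $L$-piecewise linear $f$ and every $x\ge0$, every run on input $(x,\sigma)$ outputs $f(x)$.*

*Proof.* **Cells.** Let $N=n2^{2L+1}$, and call $h\in\mathbb Z^n$ *small* if $\|h\|_1\le N$. A *cell* is a maximal set on which $h\cdot x$ has constant sign for every small $h$. Cells are convex cones, and a cell that meets the nonnegative orthant lies in a single $O_I$.

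The difference of two vectors of height at most $2^L$ is a multiple of a small vector. So their linear forms agree either everywhere or nowhere on a cell. By continuity and connectedness, $f$ is given by a single such form on each cell of the orthant.

It follows that $f$ is Lipschitz on the convex set $O_I$, and extends continuously to a function $f_I$ on its closure. If $f$ has gradient vector $g$ on a cell in $O_I$, then $f_I(w)=g\cdot w$ on the closure of that cell.

Let $w$ be an integer point in the closure of $O_I$. The points $Pw+\mathbf 1_I$ with $P>N$ all lie in one cell in $O_I$, whose closure contains $w$. Hence two calls give

$$f_I(w)=f\big((P+1)w+\mathbf 1_I\big)-f\big(Pw+\mathbf 1_I\big).\tag{3}$$

**Parameters.** Put $\eta=1/(16N)$, $Q=2^{n^2}\eta^{-n}$ and $P=NQ+1$. Let $B$ be the least integer with $2^{1-B}Q\le\eta$, and let $\kappa=2^{-B}$. We use the following result [8, Proposition 1.39]: given $a\in\mathbb Q^n$, a polynomial-time algorithm finds $v\in\mathbb Z^n$ and an integer $1\le q\le Q$ with $\|qa-v\|_\infty\le\eta$.

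The circuit has $n$ rounds. Round $j$ receives a residual $\rho_j$, starting with $\rho_1=x$, and works at scale $t=\|\rho_j\|_\infty$. If $t=0$, this and all later rounds produce only zeros. Assume that $t>0$.

**Reading the residual.** For each coordinate $i$, set $e_0=\rho_{j,i}+t$. For $k=0,\dots,B$, let $b_k$ be the result of a test on $(e_k-2^{-k}t,\ t)$, and set $e_{k+1}=e_k-2^{-k}b_k$. Either permitted answer preserves the invariant

$$0\le e_k\le(2^{1-k}+\kappa)t.$$

The bits $b_k$ thus encode $a_i=-1+\sum_k2^{-k}b_k/t$, which is within $2^{1-B}$ of $\rho_{j,i}/t$. A Boolean subcircuit applied to $a$ finds $q$ and $v_j$ with

$$\|q\rho_j/t-v_j\|_\infty\le2\eta.$$

Since $2\eta<1$, the vector $v_j$ vanishes wherever $\rho_j$ does, and $\|v_j\|_\infty=q$.

**Updating the residual.** The Boolean subcircuit also chooses an index $i$ with $|v_{j,i}|=q$. It outputs the vector with entry $1/v_{j,i}$ at $i$ and zeros elsewhere. Multiplication by stored fractions now gives

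$$\lambda_j=\rho_{j,i}/v_{j,i},\qquad \rho_{j+1}=\rho_j-\lambda_jv_j.$$

The approximation implies $0\le t/q-\lambda_j\le2\eta t/q^2$. In particular $t/(2q)\le\lambda_j\le t$, so multiplying $\lambda_j$ by stored fractions is allowed. It also implies

$$\|\rho_{j+1}\|_\infty\le4\eta t/q\le\lambda_j/(2N).\tag{4}$$

The residual loses coordinate $i$ from its support and gains none. Hence $\rho_{n+1}=0$ and $x=\sum_j\lambda_jv_j$. The scales do not increase, so the support $I$ of $x$ and all earlier bits can be moved to the current scale.

**The output.** Put $w_0=0$ and $w_j=Pw_{j-1}+v_j$. Let $h$ be small, and suppose that $l\le j$ is the first index with $h\cdot v_l\ne0$. By (4), $h\cdot x=\lambda_l\,h\cdot v_l+h\cdot\rho_{l+1}$ has the sign of $h\cdot v_l$. So does $h\cdot w_j$, because every $|h\cdot v_k|$ is at most $P-1$. If there is no such $l$, then $h\cdot w_j=0$.

Thus each $w_j$ lies in the closure of the cell of $x$. If $f$ is given by $g$ on that cell, then

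$$c_j:=f_I(w_j)-Pf_I(w_{j-1})=g\cdot v_j.$$

Round $j$ computes the bits of $c_j$ by (3) and multiplies $\lambda_j$ by it. The circuit outputs $\sum_j\lambda_jc_j=g\cdot x=f(x)$. All stored numbers have $\mathrm{poly}(n,L)$ bits. ∎

It remains to remove the tests, which are discontinuous.

**Lemma 7.** *Consider a signed circuit of size $S$ with $2^{-B}$-tests. In time $\mathrm{poly}(S,B)$ one can build a signed circuit without tests that returns $y$ on every input on which all runs of the original return $y$.*

*Proof.* Let the input be $\xi\in\mathbb R^d$. In any run, the value of each gate is a rational linear combination of its arguments. For a $D_k$ gate with value $y$, it is

$$y=\frac{2^ka+\sum_{i:\,b_i<y}2^{k-i}b_i}{2^k-\sum_{i:\,b_i\ge y}2^{k-i}}.$$

For a gate of fan-in $m$, both the common denominator and the sum of the absolute coefficients are at most $2^m$. So in every run, every wire equals $g\cdot\xi$ for some $g$ of height at most $H=4^S$. Let $\mathcal V$ be the finite set of all positive numbers of this form.

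Let $W$ be the least power of two with $W\ge(d+1)!\,H^{d+1}$. We claim that $\mathcal V$ has no sequence $\nu_0,\dots,\nu_d$ with $\nu_i>W\nu_{i+1}$ throughout. Write $\nu_i=p_i\cdot\xi/q_i$. The $d+1$ integer vectors $p_i$ satisfy a nontrivial relation $\sum_ic_ip_i=0$ with integers $|c_i|\le d!\,H^d$. Then $\sum_ic_iq_i\nu_i=0$. But the first nonzero term is larger in absolute value than all later terms together, which proves the claim.

Covering $\mathcal V$ greedily from the top therefore takes at most $d$ intervals $[a/W,a]$. All ratios of its elements lie in at most $d^2$ intervals $[c/W,cW]$.

For $j=0,\dots,2d^2$, put $\delta_j=2^{-B}(2W^2)^{-j}$. Make a copy of the circuit in which each test is replaced by

$$\min\big(t,\ \max(0,\ \ell/\delta_j-t)\big).$$

This is a permitted answer unless $\delta_jt<\ell<2\delta_jt$. If copy $j$ does not follow a run, consider its first test with a forbidden answer. Its arguments occur in a run and are positive, so a ratio of elements of $\mathcal V$ lies in the window $(\delta_j,2\delta_j)$.

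Points of different windows differ by a factor greater than $W^2$, so each interval $[c/W,cW]$ meets at most one window. At most $d^2$ of the $2d^2+1$ copies fail. Their median, computed by a sorting network of minima and maxima, is $y$. ∎

*Proof of Theorem 1.* By Lemma 3, $f$ is $L$-piecewise linear for a fixed polynomial $L$ in the size of the CRN. By Lemma 2, it can be evaluated on integer inputs in polynomial time. Replace the calls of Lemma 6 with Boolean circuits for this algorithm. Remove the tests by Lemma 7, and pass to a monotone circuit by Lemma 5. The negative input rails are zero, and switch gates supply $\sigma$. Lemma 4 gives the CRN. ∎

If $f$ is continuous on the whole orthant, then $f_I=f$, and neither $\sigma$ nor the switches are needed.

### E. Proof of Theorem 2

For (a), Lemmas 2 and 3 show that a family with polynomial-size rate-independent CRNs is short and lies in P/poly. Conversely, for such a family the proof of Theorem 1 applies with the given Boolean circuits in place of the calls. It yields polynomial-size CRNs that are non-competitive and rate-independent.

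For (b), suppose first that the family has polynomial-size CRNs computing it stoichiometrically. It is short by Lemma 3. On an integer input $w$, guess the flux $u$ of a path to an output-stable state. Once the supports of $u$ and $w+Mu$ are fixed, the constraints are linear equations and strict inequalities, so a rational $u$ of polynomial length exists. Lemma 1 lets us check it in polynomial time. Every valid guess yields $f(w)$, so both values of each bit have certificates.

Conversely, let the family be short and in NP/poly ∩ coNP/poly. Combining certificates for all bits gives a polynomial-size Boolean verifier that accepts $(w,y,\pi)$ for some $\pi$ exactly when $y$ encodes $f(w)$.

We express the circuit of Lemma 6 by linear equations in nonnegative unknowns, together with *complementarity* conditions stating that certain pairs of unknowns have product zero. Each real wire is a difference of two unknowns. Below, $p,p',b,b'$ are fresh unknowns for each gate.

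- The relation $c=\min(a,a')$ becomes $c=a-p=a'-p'$ and $pp'=0$. This also expresses maxima and equation (1).
- A guessed bit $b$ at scale $t$ is given by $b+b'=t$ and $bb'=0$.
- A test on $(\ell,t)$ is a guessed bit $b$ with $\ell=p-p'$ and $bp'=b'p=0$.
- A call guesses the bits of $y$ and $\pi$, runs the verifier at the current scale $t$, and requires its result to equal $t$.

We obtain a system $A\omega=C\xi$, $\omega\ge0$, with integer matrices, complementary pairs, and input $\xi=(x,\sigma)$. It has a solution for every $x\ge0$. Every solution describes a run, and therefore has output $f(x)$.

To build the CRN, first use Lemma 4 to produce species $Z_i$ in total amounts $\xi_i$. Take a species $U_j$ for each unknown, species $E_k^\pm$ for each equation, and a flag $F$. For an integer vector $c$, let $[c]$ consist of $|c_k|$ copies of $E_k^+$ or $E_k^-$ for each $k$, according to the sign of $c_k$. With $A_j$ and $C_i$ denoting columns, add the reactions

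$$
\begin{aligned}
Z_i&\to[C_i], & E_k^++E_k^-&\to\varnothing,\\
F&\to F+U_j+[-A_j], & E_k^\pm&\to E_k^\pm+F,\\
F+U_j&\to F+[A_j], & F&\to\varnothing,
\end{aligned}
$$

and $U_i+U_j\to U_i+U_j+F$ for each complementary pair. The outputs are the two species representing the output wire. If $f\ge0$, a single unknown can represent that wire.

From any reachable state, finish producing the $Z_i$ and consume them. From then on, the concentrations $\omega$ of the $U_j$ and $e^\pm$ of the $E_k^\pm$ satisfy

$$e^+-e^-=C\xi-A\omega.$$

If no $E_k^\pm$ is present and no complementary pair is violated, then $\omega$ is a solution. Otherwise $F$ can be produced. Use it to move $\omega$ to a solution, and annihilate the now equal amounts of $E_k^+$ and $E_k^-$. In either case, removing $F$ leaves a static state with output $f(x)$. So the CRN computes $f$ stoichiometrically. ∎

### F. Proofs of the turnover bounds

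*Proof of Theorem 3.* Applying the folds $x\mapsto\min(x,2^{-i}-x)$ for $i=0,\dots,d-1$ computes $g_d$.

Suppose a CRN computes the approximation $f$ rate-independently, and that all paths from inputs in $[0,1]$ have turnover at most $\Phi$. Then reachable sustainable states are static, so by Lemma 2 every path extends to a static state. Let $o_r$ be the change in output per unit of reaction $r$, so that $|o_r|\le|r|$. Taking suprema over the fluxes of paths from $x$, define

$$\varphi_1(x)=\sup_u\sum_r(2|r|+o_r)u_r,\qquad \varphi_2(x)=\sup_u\sum_r2|r|\,u_r.$$

By Lemma 1, a convex combination of path fluxes is a path flux from the same combination of inputs. So both functions are concave, with values in $[0,3\Phi]$ and $[0,2\Phi]$ respectively. All weights are positive, so both suprema can be restricted to paths ending in static states. On those paths $\sum_ro_ru_r=f(x)$. Hence $f=\varphi_1-\varphi_2$.

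Take the grid of spacing $h=2^{-d}$ in $[1/4,3/4]$. A concave function from $[0,1]$ to $[0,A]$ has slopes in $[-4A,4A]$ there, so its absolute second differences sum to at most $8Ah$. For $f$, the sum is therefore at most $40\Phi h$.

At each of the $1/(2h)-1$ interior grid points, $g_d$ has absolute second difference $2h$, so $f$ has at least $h$. Thus $40\Phi h\ge1/2-h\ge1/4$, and $\Phi\ge2^d/160$. ∎

*Proof of Theorem 4.* We build a monotone circuit using only sums, halvings and minima. Let $N$ and $J$ be the least powers of two with $N\ge3K/\varepsilon$ and $J\ge3n/\varepsilon$, and put $G=4NJ$.

**Thresholds.** For each shift $j\in\{0,\dots,J-1\}$, use the thresholds $\theta_k=(k+j/J)/N$ with $0\le k<N$. Call the shift *good* if $|x_i-\theta_k|\ge2/G$ for all $i,k$. The thresholds of all shifts together are spaced $4/G$ apart, so at most $n$ shifts are not good. Fix a shift.

There are $\nu=nN$ comparison bits $[x_i>\theta_k]$, which we call $z_1,\dots,z_\nu$. To the bit $z_l$ comparing $x_i$ with $\theta_k$, assign costs $c_l(0)=Gx_i$ and $c_l(1)=G\theta_k$. The true value has the smaller cost. For a good shift, the false value costs at least 2 more. Define the background

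$$\beta=\sum_{l\le\nu}\min\big(c_l(0),c_l(1)\big)\le G\nu.$$

Counting the thresholds below each $x_i$ and dividing by $N$ gives a point of the cube within $1/N$ of $x$. A Boolean circuit evaluates $f$ at that point, using Lemma 2 if $f$ is given by a CRN. It rounds the value down to $o^*/N$, so that $|o^*/N-f(x)|\le2\varepsilon/3$. It has one output wire for each $o\in\{0,\dots,N\}$, and only the wire for $o^*$ carries 1.

Use NAND gates, and list all wires in topological order as $z_1,\dots,z_S$. After padding, $S=2^m=\mathrm{poly}(sK/\varepsilon)$.

**Claims.** Let $\mathbb F$ be a field whose order $q$ is a power of two with $4mS\le q<8mS$. List $\{0,1\}^m\subset\mathbb F^m$ as $e_1,\dots,e_S$. Let $\chi_l$ be the multilinear polynomial that is 1 at $e_l$ and 0 at the other listed points, and put

$$P_t=\sum_{l\le t}z_l\chi_l.$$

Thus $P_t$ has degree at most $m$, and $P_t(e_l)=z_l$ for $l\le t$.

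For each $r\in\mathbb F^m$ and $v\in\mathbb F$ we build a wire $V_t(r,v)$, the cost of claiming that $P_t(r)=v$. For $\nu\le t\le S$ these wires will satisfy:

1. $\beta\le V_t(r,v)\le\beta+2$.
2. If the claim is true, then $V_t(r,v)=\beta$.
3. If the claim is false and the shift is good, then $V_t(r,v)\ge\beta+2(1-2m/q)^{t-\nu}$.

Let $V_0(r,v)$ be 0 if $v=0$ and 2 otherwise. For $1\le t\le\nu$, set

$$V_t(r,v)=\min_{b\in\{0,1\}}\Big[c_t(b)+V_{t-1}\big(r,\ v-b\chi_t(r)\big)\Big].$$

Then $V_\nu(r,v)$ is the least total cost of a bit string $(b_l)$, with a surcharge of 2 unless $\sum_lb_l\chi_l(r)=v$. This gives all three properties for $t=\nu$.

For $t>\nu$, write $z_t=1-z_az_b$ with $a,b<t$. Fix distinct $\tau_0,\tau_1,\tau_2\in\mathbb F$. For each $r$, let $\gamma:\mathbb F\to\mathbb F^m$ be the curve of degree at most 2 that sends them to $r,e_a,e_b$. Call a univariate polynomial $g$ of degree at most $2m$ *admissible* if

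$$g(\tau_0)+\big(1-g(\tau_1)g(\tau_2)\big)\chi_t(r)=v.$$

The admissible set is nonempty and does not depend on $x$. Set

$$V_t(r,v)=\min_{g\text{ admissible}}\ \frac1q\sum_{\tau\in\mathbb F}V_{t-1}\big(\gamma(\tau),g(\tau)\big).$$

Property 1 is preserved. The polynomial $g^*=P_{t-1}\circ\gamma$ is admissible exactly when the claim is true, and all the claims it passes on are true. This gives property 2. If the claim is false, every admissible $g$ differs from $g^*$, and so agrees with it at no more than $2m$ points. At least a fraction $1-2m/q$ of the claims passed on are then false, which gives property 3.

**The output.** Since $(1-2m/q)^S\ge1/2$, for a good shift every false claim about $P_S$ costs at least $\beta+1$. Let $l(o)$ be the index of the output wire for $o$, and put

$$A=\min_{0\le o\le N}\big[o/N+V_S(e_{l(o)},1)\big].$$

For every shift, $A-\beta\in[0,1]$. For a good shift, $A-\beta=o^*/N$. Let $y^+$ and $y^-$ be the averages of $A$ and $\beta$ over all shifts. Then

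$$|y^+-y^--f(x)|\le2\varepsilon/3+n/J\le\varepsilon.$$

**Size and turnover.** All constants are dyadic multiples of the species that starts at concentration 1. The circuit has size $\mathrm{poly}(J,S)\,q^{O(m)}=2^{O(\log^2(sK/\varepsilon))}$. Computing each average by a binary tree of pairwise averages keeps every wire at $O(G\nu)$. Lemma 4 gives a feed-forward non-competitive CRN in which every reaction has flux $O(G\nu)$.

Finally, choose the least $k$ such that $2^k$ is at least the number of reactions. Halve all inputs, including the constant, $k$ times, and double both outputs $k$ times. The circuit is homogeneous, so the result is unchanged. The original reactions now have total turnover $O(G\nu)$. The halving and doubling chains contribute geometric sums bounded by $O(n)$ and $O(G\nu)$. The total is $O(G\nu)=O(n^2K^2/\varepsilon^3)$. ∎
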